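\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\spark}{spark}

\begin{document}

\title{Euler Square sensing matrices: Nearly optimal recovery via random coordinates and exact spark for prime orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Euler Square of index $n,k$ gives a binary sensing matrix of size $nk\times n^2$, which is known to recover vectors with fewer than $k$ nonzero entries. No such matrix recovers all vectors with $n-1$ nonzero entries. The present work shows that, for large prime powers $n$, this limit is nearly reached when $k$ is only of order $\sqrt n\log n$. More generally, suppose that $k\ge C\varepsilon^{-3}\sqrt K\log n$ of the $K$ coordinates of an arbitrary Euler Square of index $n,K$ are kept at random. With high probability, basis pursuit then stably recovers every vector with at most $(1-\varepsilon)K$ nonzero entries. For MacNeish's square of large prime order $p$ we obtain an exact result. With high probability, $C\sqrt p\log p$ random coordinates give spark $2p-2$, the largest value possible for any Euler Square of order $p$. With $CD^{11}\sqrt p\log p$ random coordinates, every null vector with at most $Dp$ nonzero entries is a combination of at most $D$ lines.
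\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Euler Squares, Binary sensing matrices, Spark, Null space property.
\end{IEEEkeywords}

\section{Introduction}
In Compressed Sensing (CS), a matrix is judged by the largest $s$ for which all $s$-sparse vectors can be recovered from their measurements. R. R. Naidu, P. Jampana and C. S. Sastry \cite{njs} have used Euler Squares of index $n,k$ to construct binary CS matrices of size $nk\times n^2$ with coherence $1/k$. Their guarantee, like the later one in \cite{lv}, is proportional to $k$. In particular, it approaches sparsity $n$ only when the number of rows is comparable to the number of columns.

The present work asks how much sparsity the matrices of \cite{njs} can handle. A row and a column of the square always have the same measurements, so the answer is at most $n-2$. We show that a small random selection of coordinates comes close to this limit. The following statements hold with high probability, where $C$ is an absolute constant and logarithms are natural:
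\begin{itemize}
\item If $k\ge C\varepsilon^{-3}\sqrt K\log n$ coordinates are selected from any Euler Square of index $n,K$, then basis pursuit recovers all vectors of sparsity at most $(1-\varepsilon)K$ (Theorem~\ref{thm:bp}). For a prime power $n$ one may take $K=n-1$.
\item If $k\ge C\sqrt p\log p$ coordinates are selected from MacNeish's square of prime order $p$, then the spark is exactly $2p-2$. With $k\ge CD^{11}\sqrt p\log p$, all null vectors with at most $Dp$ nonzero entries are determined (Theorem~\ref{thm:spark}).
\end{itemize}
The selected coordinates again form an Euler Square, so the matrices are among those defined in \cite{njs}. The selection is not explicit, and the constants are too large for the results to apply to the sizes simulated in \cite{njs}.

Section \ref{sec:2} recalls the recovery conditions and the earlier work. Section \ref{sec:3} proves the limit and the result on basis pursuit. Section \ref{sec:4} treats prime orders. A comparison with the known guarantees follows in Section \ref{sec:5}, and Section \ref{sec:6} lists what remains open.

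\section{Sparse recovery with binary matrices}\label{sec:2}
Let $\|u\|_0$ denote the number of nonzero entries of a real vector $u$. Given $y=\Phi u$, consider
\begin{align*}
P_0&:\ \min_v\|v\|_0\quad\text{subject to }\Phi v=y,\\
P_1&:\ \min_v\|v\|_1\quad\text{subject to }\Phi v=y.
\end{align*}
The second problem is called basis pursuit. We write $u_S$ for the vector that equals $u$ on $S$ and vanishes elsewhere, and put $\sigma_s(u)=\min_{|S|\le s}\|u-u_S\|_1$.

\subsection{On the conditions for recovery}
The spark of $\Phi$ is the least value of $\|f\|_0$ over nonzero null vectors $f$. All $s$-sparse vectors are determined by their measurements, and are then recovered by $P_0$, exactly when $\spark(\Phi)>2s$. They are all recovered by $P_1$ exactly when $\|f_S\|_1<\frac12\|f\|_1$ for every nonzero null vector $f$ and every $|S|\le s$ \cite{fr}.

\subsection{Existing guarantees}
The coherence bound in \cite{njs} gives recovery for $s<(k+1)/2$. S.-T. Xia et al. \cite{xia} have studied the spark of binary matrices, and their bound gives spark at least $2k$ here. M. Lotfi and M. Vidyasagar \cite{lv} have proved robust recovery by $P_1$ for $s<k$.

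For prime $n$, the measurements are the line sums of $\F_n^2$ in $k$ directions. In the real plane, J. Matou\v{s}ek et al. \cite{mps} have shown that $k$ generic directions determine sets of $2^{ck/\log k}$ points. I. Hair and A. Sahai \cite{hs} have obtained related results on list recovery over sufficiently large fields. In $\mathbb Z^2$, a nonzero finitely supported function with zero line sums in $k$ directions has $\Omega(k^2)$ nonzero values \cite{quad}. These results do not address sparsity comparable to the size of the field.

The closest work is that of B. Lund and A. Potukuchi \cite{lp}. They have obtained list recovery and expansion for randomly punctured codes, including Reed--Solomon codes of fixed degree over $\F_n$ punctured to length about $\sqrt n\log n$. As in their work, we take a union bound over small random samples of a bad set. This idea also appears in the lower bounds of J. Katz and L. Trevisan \cite{kt}. The standard passage from expansion to recovery \cite{berinde}, however, cannot give the sharp constant. It requires any $2s$ columns to meet more than $\frac56\cdot 2sk$ rows, which is impossible with $nk$ rows once $s\ge 3n/5$.

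\section{Euler Squares with few coordinates}\label{sec:3}

\subsection{Euler Squares and a limit on recovery}
Let $\Omega$ be the set of cells of an $n\times n$ array, $n\ge3$. An Euler Square of index $n,K$ consists of maps $\pi_1,\dots,\pi_K$ from $\Omega$ to a set of $n$ symbols, called its coordinates, with two properties. Each $\pi_t$ is a bijection on every row and every column of the array, and two distinct cells agree in at most one coordinate. (The second condition is printed in \cite{njs} in terms of products. We read it in terms of ordered pairs, as in \cite{mac}.)

A set on which $\pi_t$ takes a given value is called a $t$-line. We write $x\sim_t y$ if $x\ne y$ and $\pi_t(x)=\pi_t(y)$. For $f\in\mathbb R^\Omega$ and $\ell\subseteq\Omega$, put $f(\ell)=\sum_{x\in\ell}f(x)$.

A set $T$ of $k$ coordinates is an Euler Square of index $n,k$. The $t$-lines with $t\in T$ are called $T$-lines. The matrix $\Phi_T$ of \cite{njs} has their indicator vectors as its $nk$ rows, so $\Phi_Tf$ lists the sums $f(\ell)$ over all $T$-lines.

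MacNeish's square \cite{mac} is obtained as follows. Write $n=q_1\cdots q_l$ with powers of distinct primes, and put $q=\min q_i$ and $R=\F_{q_1}\times\dots\times\F_{q_l}$. Choose $c_1,\dots,c_{q-1}\in R$ whose components in each field are distinct and nonzero. Then $\Omega=R^2$ and $\pi_t(x_1,x_2)=x_2+c_tx_1$ give a square of index $n,q-1$.

\begin{proposition}\label{prop:limit}
For every Euler Square of order $n$ and every $T$, we have $\spark(\Phi_T)\le 2n-2$. For MacNeish's square, $\spark(\Phi_T)\le 2q-2$.
\end{proposition}
\begin{proof}
Each row and each column of the array meets every $T$-line once. The indicator of a row minus that of a column is therefore a null vector, and it has $2n-2$ nonzero entries. In MacNeish's square, let $I\subseteq R$ be the ideal corresponding to the factor $\F_q$. Every $\pi_t$ maps both $I\times\{0\}$ and $\{0\}\times I$ bijectively onto $I$, and the same argument applies.
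\end{proof}

\subsection{Selection of coordinates}
We write $\av_T$ for the average over $t\in T$, and $\av_K$ for the average over all $K$ coordinates. A \emph{signed sample} $\xi$ of size $N$ consists of cells $x_1,\dots,x_N,y_1,\dots,y_N$ and signs $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$. Its collision count is
\[
C_\xi(t)=\sum_{i,j:\ x_i\sim_t y_j}\alpha_i\beta_j .
\]
A pair $(i,j)$ contributes for at most one $t$. Hence, when all signs are positive,
\begin{equation}\label{eq:total}
\av_K C_\xi\le N^2/K .
\end{equation}

\begin{definition}
A set $T$ of coordinates is $(N,\delta)$-representative if
\[
|\av_T\psi(C_\xi)-\av_K\psi(C_\xi)|\le\delta
\]
for every signed sample $\xi$ of size $N$ and every nondecreasing $\psi:\mathbb R\to[0,1]$.
\end{definition}

\begin{lemma}\label{lem:random}
If $5N\delta^{-2}\log n\le k\le K$, then a uniformly random set of $k$ coordinates is $(N,\delta)$-representative with probability at least $1-n^{-2N}$.
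\end{lemma}
\begin{proof}
The count $C_\xi$ is an integer in $[-N^2,N^2]$. On these integers, $\psi$ is a constant plus a nonnegative combination, of total weight at most $1$, of $2N^2$ threshold functions. It suffices to treat the threshold functions. For one sample and one threshold, Hoeffding's inequality for sampling without replacement \cite{hoeffding} bounds the failure probability by $2e^{-2\delta^2k}\le 2n^{-10N}$. There are $(2n^2)^{2N}\le n^{6N}$ samples, and $4N^2\le n^{2N}$. The union bound completes the proof.
\end{proof}

This is the only use of the randomness of $T$. From now on $T$ is fixed, and expectations refer to a random sample. We shall need a standard variance bound. Let $x_1,\dots,x_N$ be copies of a random cell $x$, and $y_1,\dots,y_N$ copies of a random cell $y$, all independent. For a real function $h$, the mean $\widehat h=N^{-2}\sum_{i,j}h(x_i,y_j)$ satisfies
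\begin{equation}\label{eq:var}
\operatorname{Var}\widehat h\le
\frac{\E_x(\E_yh)^2+\E_y(\E_xh)^2}{N}+\frac{\E h^2}{N^2}.
\end{equation}
Indeed, two summands are independent unless they share an index. The three terms account for the pairs that share only $i$, only $j$, or both.

\subsection{Recovery via basis pursuit}
For $A\subseteq\Omega$ and $y\notin A$, let $\gamma_A(y)$ be the fraction of the $k$ $T$-lines through $y$ that meet $A$. If all coordinates are kept, this fraction is at most $|A|/K$. The next lemma shows that nearly the same bound holds for $T$, apart from a few cells $y$.

\begin{lemma}\label{lem:cover}
Let $0<\delta<1$, $N\ge\max\{\sqrt K/\delta,\delta^{-4}\}$ and $k\ge N/\delta$. Suppose $T$ is $(N,\delta)$-representative. Then, for every $A$, at most $\delta^2|A|$ cells $y\notin A$ satisfy $\gamma_A(y)>|A|/K+4\delta$. Consequently, for all disjoint sets $A,B$,
\begin{equation}\label{eq:cover}
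\sum_{y\in B}\gamma_A(y)\le\Big(\frac{|A|}{K}+4\delta\Big)|B|+\delta^2|A| .
\end{equation}
\end{lemma}
\begin{proof}
Put $a=|A|$. The claim is trivial unless $1\le a\le K$. Let $B$ be the set of exceptional cells, and suppose that $b=|B|>\delta^2a$.

Call a $T$-line crowded if it contains more than $1+b/(\delta k)$ cells of $B$. The lines through a cell $y\in B$ are disjoint apart from $y$, so at most $\delta k$ of them are crowded. On each uncrowded $T$-line that meets $A$, choose one cell of $A$. For $t\in T$, put $h_t(x,y)=a$ if $x$ is the cell chosen on the $t$-line through $y$, and $h_t(x,y)=0$ otherwise.

Let $x$ be uniform on $A$ and $y$ uniform on $B$. Then $\E h_t\in[0,1]$ is the fraction of cells of $B$ whose $t$-line is uncrowded and meets $A$. Therefore
\[
\av_T\E h_t>a/K+3\delta .
\]
We also have $\E_xh_t\le1$, $\E h_t^2\le a\le K$, and
\[
\E_yh_t\le\frac ab\Big(1+\frac{b}{\delta k}\Big)\le\delta^{-2}+\frac KN .
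\]
Since $\E h_t\le1$, the last bound holds for $\E_x(\E_yh_t)^2$ as well. By \eqref{eq:var},
\[
\operatorname{Var}\widehat h_t\le\frac{1+\delta^{-2}}{N}+\frac{2K}{N^2}\le4\delta^2 .
\]
It follows that $\E\min\{1,\widehat h_t\}\ge\E h_t-2\delta$.

Give the sample positive signs. As $A$ and $B$ are disjoint, $\widehat h_t\le aC_\xi(t)/N^2$. Hence some sample $\xi$ satisfies
\[
\av_T\min\{1,aC_\xi/N^2\}>a/K+\delta .
\]
By \eqref{eq:total}, the same average over all coordinates is at most $a/K$. This contradicts the assumption on $T$. Finally, \eqref{eq:cover} follows because $\gamma_A\le1$.
\end{proof}

We next pass from sets to vectors, by bounding how much of one vector can be cancelled by another along the $T$-lines.

\begin{lemma}\label{lem:cancel}
Under the assumptions of Lemma \ref{lem:cover}, let $v,w$ be nonnegative vectors with disjoint supports and $\|v\|_0\le K$. Then
\begin{multline*}
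\frac1k\sum_{\ell}\min\{v(\ell),w(\ell)\}\\
\le\Big(\frac{\|v\|_0}{K}+6\delta\Big)\|w\|_1+5\delta\|v\|_1,
\end{multline*}
where the sum is over the $T$-lines.
\end{lemma}
\begin{proof}
For $\tau>0$, put $A_\tau=\{x:v(x)>\delta\tau\}$ and $B_\tau=\{y:w(y)>\tau\}$. Fix a $T$-line $\ell$.

\textbf{Case 1:} $\max_\ell v\ge\delta\max_\ell w$. Bound the minimum by $w(\ell)=\int_0^\infty|B_\tau\cap\ell|\,d\tau$. Whenever $\ell$ meets $B_\tau$, it also meets $A_\tau$.

\textbf{Case 2:} $\max_\ell v<\delta\max_\ell w$. Bound the minimum by $v(\ell)=\delta\int_0^\infty|A_\tau\cap\ell|\,d\tau$. Whenever $\ell$ meets $A_\tau$, it also meets $B_\tau$.

Summing over $\ell$, the left side of the claim is at most
\[
\int_0^\infty\Big(\sum_{y\in B_\tau}\gamma_{A_\tau}(y)
+\delta\sum_{x\in A_\tau}\gamma_{B_\tau}(x)\Big)d\tau .
\]
By \eqref{eq:cover}, the integrand is at most
\[
(1+\delta)\frac{|A_\tau||B_\tau|}{K}+(4\delta+\delta^3)|B_\tau|+5\delta^2|A_\tau| .
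\]
Now use $|A_\tau|\le\|v\|_0\le K$, $\int|B_\tau|\,d\tau=\|w\|_1$ and $\int|A_\tau|\,d\tau=\|v\|_1/\delta$.
\end{proof}

The first main result follows from these lemmas.

\begin{theorem}\label{thm:bp}
Consider any Euler Square of index $n,K$. Let $0<\varepsilon<1$ and
\[
10^6\varepsilon^{-3}\sqrt K\log n\le k\le K,
\]
and let $T$ be a uniformly random set of $k$ coordinates. With probability at least $1-n^{-\sqrt K}$, the following holds for all $s\le(1-\varepsilon)K$, all $u$ and all $\rho\ge0$. If $\|y-\Phi_Tu\|_1\le\rho$, and $\tilde u$ minimizes $\|v\|_1$ subject to $\|y-\Phi_Tv\|_1\le\rho$, then
\[
\|\tilde u-u\|_1\le\frac4\varepsilon\Big(\sigma_s(u)+\frac{3\rho}{k}\Big).
\]
In particular, $P_1$ recovers every $s$-sparse vector.
\end{theorem}
\begin{proof}
Put $\delta=\varepsilon/44$ and $N=\lceil\sqrt K/\delta\rceil$. Since $10\cdot44^3<10^6$, we have $k\ge5N\delta^{-2}\log n$. Together with $k\le K$, this gives $\sqrt K\ge\delta^{-3}$ and hence $N\ge\delta^{-4}$. By Lemma \ref{lem:random}, the assumptions of Lemma \ref{lem:cover} hold with the stated probability.

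Let $f=f^+-f^-$ be any vector, split into its positive and negative parts, and let $|S|\le s$. On each line,
\[
f^+_S(\ell)\le\min\{f^+_S(\ell),f^-(\ell)\}+\max\{f(\ell),0\},
\]
and the same holds with $f$ replaced by $-f$. Add these inequalities over all $T$-lines and divide by $k$. Applying Lemma \ref{lem:cancel} to $(f_S^+,f^-)$ and to $(f_S^-,f^+)$ gives
\begin{multline*}
\|f_S\|_1\le\frac{|S|}{K}\max\{\|f^+\|_1,\|f^-\|_1\}\\
+11\delta\|f\|_1+\frac1k\|\Phi_Tf\|_1 .
\end{multline*}
The maximum equals $\frac12(\|f\|_1+|f(\Omega)|)$, and $|f(\Omega)|\le\|\Phi_Tf\|_1/k$. Thus
\begin{equation}\label{eq:nsp}
\|f_S\|_1\le\Big(\frac12-\frac\varepsilon4\Big)\|f\|_1+\frac{3}{2k}\|\Phi_Tf\|_1 .
\end{equation}

Take $f=\tilde u-u$, and let $S$ attain $\sigma_s(u)$. From $\|\tilde u\|_1\le\|u\|_1$ we get $\|f\|_1\le2\|f_S\|_1+2\sigma_s(u)$. Also $\|\Phi_Tf\|_1\le2\rho$. Substituting \eqref{eq:nsp} proves the theorem.
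\end{proof}

\noindent{\bf Remark 1:} For MacNeish's square, $K=q-1$. By Proposition \ref{prop:limit}, no algorithm recovers all $K$-sparse vectors, even when every coordinate is kept. The sparsity in Theorem \ref{thm:bp} is therefore optimal for these squares up to the factor $1-\varepsilon$. When $n$ is a prime power, it is optimal in the same sense among all Euler Squares of order $n$.

\section{Sparse null vectors for prime orders}\label{sec:4}
In this section $p$ is a prime, $\Omega=\F_p^2$, and $\pi_t(x_1,x_2)=x_2+tx_1$ for $t\in\F_p^*$, so that $K=p-1$. A line now means any affine line. There are $p+1$ directions, given by the $K$ coordinates, the rows and the columns.

A line that is not a $T$-line meets each $T$-line once. Every combination of such lines whose coefficients sum to zero is thus a null vector. We show that there are no other sparse null vectors. The proof first confines the energy of such a vector to few directions, and then to nearly full lines.

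\subsection{From the selected directions to most directions}
The following lemma uses collisions to estimate an $l_2$ norm, as is done in distribution testing \cite{batu}.

\begin{lemma}\label{lem:energy}
Let $D\ge1$, $0<\delta\le\frac12$ and $N\ge10^5D^2\delta^{-5/2}\sqrt p$, and let $T$ be $(N,\delta)$-representative. Suppose that $\|g\|_2=1$, $\|g\|_0\le Dp$, and $g(\ell)=c$ for every $T$-line $\ell$. Let $W_t$ be the sum of $g(\ell)^2$ over the $t$-lines. Then $W_t\le pc^2+\frac1{20}$ for all but at most $13\delta K$ coordinates $t$.
\end{lemma}
\begin{proof}
Put $\lambda=\|g\|_1\le\sqrt{Dp}$ and $\nu=\lambda/N$, so that $\nu\le10^{-5}D^{-3/2}\delta^{5/2}$. Define $W_t^+$ like $W_t$, with $|g|$ in place of $g$. Note that $W_t^+\ge1$.

Draw all $x_i,y_j$ independently from the distribution $|g|/\lambda$. Let $\xi$ be this sample with the signs of $g$, and $\xi^+$ the same sample with positive signs. Then
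\[
\widehat W_t=1+\nu^2C_\xi(t),\qquad
\widehat W_t^+=1+\nu^2C_{\xi^+}(t)
\]
have means $W_t$ and $W_t^+$. In both cases \eqref{eq:var} applies with $|h(x,y)|=\lambda^2$ for $x\sim_ty$ and $h=0$ otherwise. Summing over the $t$-lines,
\[
\E_x(\E_yh)^2\le\lambda\sum_\ell\big(|g|(\ell)\big)^3\le\lambda(W_t^+)^{3/2},
\]
and $\E h^2\le\lambda^2W_t^+$. Hence
\begin{equation}\label{eq:varW}
\operatorname{Var}\widehat W_t,\ \operatorname{Var}\widehat W_t^+\le3\nu(W_t^+)^{3/2}.
\end{equation}

Put $\Lambda=3D/\delta$, and call $t$ irregular if $W_t^+>2\Lambda$. By \eqref{eq:total}, every sample satisfies $\av_K\widehat W_t^+\le1+\lambda^2/K\le3D$. Taking expectations and using Markov's inequality, at most a fraction $\delta$ of all coordinates are irregular.

Similarly, for every sample, $\widehat W_t^+>\Lambda$ holds for at most a fraction $\delta$ of all coordinates, and hence for at most a fraction $2\delta$ of $T$. For irregular $t$, Chebyshev's inequality and \eqref{eq:varW} show that this event has probability at least $1-12\nu\ge\frac12$. So at most a fraction $4\delta$ of $T$ is irregular.

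If $t$ is not irregular, \eqref{eq:varW} gives
\[
\Pr\big(|\widehat W_t-W_t|>\tfrac1{40}\big)\le4800\,\nu(6D/\delta)^{3/2}\le\delta .
\]
Let $\theta_t=\Pr(\widehat W_t>pc^2+\frac1{40})$. Since $W_t=pc^2$ for $t\in T$, we have $\av_T\theta_t\le5\delta$. Applying the assumption on $T$ to each sample gives $\av_K\theta_t\le6\delta$. On the other hand, $\theta_t\ge\frac12$ whenever $t$ is not irregular and $W_t>pc^2+\frac1{20}$. There are therefore at most $12\delta K$ such coordinates, in addition to at most $\delta K$ irregular ones.
\end{proof}

\subsection{Lines containing many points}
We need the Szemer\'edi--Trotter bound \cite{st} in the plane $\F_p^2$. A bound of this strength over arbitrary fields, proved by the polynomial method, is due to M. Lewko \cite{lewko}; this attribution is from memory. No novelty is claimed for the next lemma. A full proof is given, so that nothing depends on the reference.

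\begin{lemma}\label{lem:rich}
Let $Z\subseteq\F_p^2$ and $|Z|\le z$. Let $\mathcal N(r)$ be the number of lines containing at least $r$ points of $Z$.
\begin{enumerate}
\item If $r^2\ge2z$, then $\mathcal N(r)\le2z/r$.
\item If $r^2<2z$ and $r\ge\max\{4,9z/p\}$, then $\mathcal N(r)\le600z^2/r^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Case 1:} Suppose there are $j=\lfloor2z/r\rfloor+1$ such lines. As $j-1\le r$, they contain at least $jr-\binom j2\ge jr/2>z$ points of $Z$, which is impossible.

\textbf{Case 2:} Put $e=\lceil16z/r^2\rceil\le18z/r^2$, and let $d$ be the largest integer less than $er/2$. Then $d<9z/r\le p$. Consider the polynomials $F(X,Y,V)$ over $\F_p$ of total degree at most $d$ in $X,Y$ and degree at most $e$ in $V$. They form a space of dimension
\[
(e+1)\binom{d+2}{2}>\frac{e^3r^2}{8}\ge2e^2z .
\]
For each $(x_0,y_0)\in Z$, require that
\begin{equation}\label{eq:mult}
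U^e\ \text{ divides }\ F(x_0+U,\,y_0+VU,\,V)
\end{equation}
in $\F_p[U,V]$. For $i<e$, the coefficient of $U^i$ has degree at most $e+i<2e$ in $V$. Each point thus imposes at most $2e^2$ linear conditions, and a nonzero solution $F$ exists.

Call an irreducible factor $H$ of $F$ flat if $H=h(Y-VX,V)$ for a polynomial $h$. The substitution in \eqref{eq:mult} turns such a factor into $h(y_0-Vx_0,V)$, which does not involve $U$. Since $h$ is irreducible, the result is zero only if $H$ is a scalar multiple of $Y-y_0-V(X-x_0)$. This happens for at most $e$ points of $Z$, which we call exceptional. Let $F_1$ be $F$ with all flat factors removed. Then $F_1$ satisfies \eqref{eq:mult} at every other point of $Z$.

Suppose the line $Y=\alpha X+\beta$ contains at least $r/2$ non-exceptional points of $Z$. The polynomial $F_1(X,\alpha X+\beta,\alpha)$ has degree at most $d$ and at least $er/2>d$ roots, counted with multiplicity. It is therefore zero. So $H(X,\alpha X+\beta,\alpha)=0$ for some non-flat irreducible factor $H$. By differentiation, the same identity holds for
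\[
H'=\partial_XH+V\,\partial_YH .
\]
For a new variable $B$, the polynomial $H(X,VX+B,V)$ has degree between $1$ and $d<p$ in $X$. Its derivative in $X$ is $H'(X,VX+B,V)$, so $H'\ne0$. If $d_H$ is the degree of $H$ in $X,Y$, then $H'$ has smaller degree in $X,Y$. Hence $H$ and $H'$ are coprime.

Let $G=H$ if $H$ does not involve $V$, and otherwise let $G$ be the resultant of $H$ and $H'$ with respect to $V$. Then $G$ is a nonzero polynomial in $X,Y$ of degree at most $(2e+1)d_H$, and it lies in the ideal generated by $H$ and $H'$. Consequently $Y-\alpha X-\beta$ divides $G$. Summing over $H$, the number of lines of this kind is at most $(2e+1)d\le486z^2/r^3$.

Any other line counted by $\mathcal N(r)$ either has the form $X=x_0$ or contains at least $r/2$ exceptional points. There are at most $z/r\le2z^2/r^3$ lines of the first type. Counting pairs of exceptional points, there are at most $8e^2/r^2\le41z^2/r^3$ of the second type. Adding the three bounds proves the claim.
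\end{proof}

\subsection{Determination of the null vectors}
\begin{lemma}\label{lem:line}
Let $D\ge1$ and $p\ge10^{10}D^3$. Put
\[
L=4\cdot10^6D^2,\quad\delta=\frac1{300L},\quad
N=\lceil10^5D^2\delta^{-5/2}\sqrt p\,\rceil,
\]
and let $T$ be $(N,\delta)$-representative. Suppose $g\ne0$ is supported in a set $Z$ with $|Z|\le Dp$ and has the same sum on all $T$-lines. Then some line $\ell$ that is not a $T$-line satisfies $|\ell\cap Z|>2p/3$ and $g(\ell)\ne0$.
\end{lemma}
\begin{proof}
Normalize so that $\|g\|_2=1$, and let $c$ be the common sum. Then $g(\Omega)=pc$. Each point lies on $p+1$ lines and each pair of points on one, so
\[
\sum_{\text{all }\ell}g(\ell)^2=p+p^2c^2 .
\]
Call a line heavy if it is a row, a column, or a $t$-line with $W_t>pc^2+\frac1{20}$. No $T$-line is heavy. The lines that are not heavy contribute at most $p^2c^2+p/20$, and therefore
\begin{equation}\label{eq:heavy}
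\sum_{\ell\text{ heavy}}g(\ell)^2\ge0.95\,p .
\end{equation}
Put $\eta=1/(2\cdot10^4D)$. We bound the contribution of the heavy lines according to $|\ell\cap Z|$.

\textbf{Case 1:} $|\ell\cap Z|<L$. By the Cauchy--Schwarz inequality, such lines in one direction contribute at most $L$. By Lemma \ref{lem:energy}, the heavy lines have at most $13\delta p+2$ directions. The total is at most $L(13\delta p+2)\le0.05\,p$.

\textbf{Case 2:} $L\le|\ell\cap Z|\le\eta p$. Let $Q$ be the number of ordered pairs of distinct points of $Z$ on such lines. Apply Lemma \ref{lem:rich} with $z=Dp$ to each $r=2^iL\le\eta p$, $i\ge0$. This gives
\begin{align*}
Q&\le\sum_r(2r)^2\Big(\frac{600z^2}{r^3}+\frac{2z}{r}\Big)\\
&\le\frac{4800z^2}{L}+16z\eta p\le\frac{p^2}{400}.
\end{align*}
Expand the squares $g(\ell)^2$. A point of $Z$ lies on at most $Dp/(L-1)\le0.01\,p$ such lines, so the diagonal terms total at most $0.01\,p$. By the Cauchy--Schwarz inequality, the other terms total at most $\sqrt Q$. The contribution is at most $0.06\,p$.

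\textbf{Case 3:} $\eta p<|\ell\cap Z|\le2p/3$. Since $(\eta p)^2\ge2Dp$, there are at most $2D/\eta\le p/30$ such lines. The Gram matrix of their vectors $\one_{\ell\cap Z}$ has diagonal entries at most $2p/3$, and its other entries are $0$ or $1$. Its largest eigenvalue, and hence the contribution, is at most $0.7\,p$.

The three cases give at most $0.81\,p$. By \eqref{eq:heavy}, some heavy line with more than $2p/3$ points of $Z$ has a nonzero sum.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:spark}
There is an absolute constant $C$ with the following property. Let $p$ be a prime, $D\ge2$ an integer, and
\[
CD^{11}\sqrt p\log p\le k\le p-1 .
\]
Let $T$ be a uniformly random set of $k$ coordinates of MacNeish's square of order $p$. With probability at least $1-p^{-\sqrt p}$, the null vectors of $\Phi_T$ with at most $Dp$ nonzero entries are exactly the vectors
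\[
\sum_\ell c_\ell\one_\ell\qquad\text{with}\qquad\sum_\ell c_\ell=0,
\]
where the sum is over at most $D$ lines, none of which is a $T$-line. In particular, $\spark(\Phi_T)=2p-2$.
\end{theorem}
\begin{proof}
Take the parameters of Lemma \ref{lem:line} with $3D$ in place of $D$. Then $\delta^{-1}=O(D^2)$ and $N=O(D^7\sqrt p)$. If $C$ is large enough, Lemma \ref{lem:random} shows that $T$ is $(N,\delta)$-representative with the stated probability. Moreover, $k<p$ forces $p\ge C^2D^{22}\ge10^{10}(3D)^3$.

The vectors in the statement are null vectors with at most $Dp$ nonzero entries. Conversely, let $f$ be a null vector whose support $Z_0$ has size at most $Dp$. Let $\mathcal R$ consist of the lines, other than $T$-lines, that contain at least $p/2$ points of $Z_0$. By the first part of Lemma \ref{lem:rich}, $|\mathcal R|\le4D$. The union $Z$ of $Z_0$ and these lines therefore has at most $3Dp$ points.

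Let $\sum_{\ell\in\mathcal R}c_\ell\one_\ell$ be the orthogonal projection of $f$ onto the span of these lines, and put
\[
g=f-\sum_{\ell\in\mathcal R}c_\ell\one_\ell .
\]
Then $g$ is supported in $Z$. It has sum $-\sum c_\ell$ on every $T$-line, and sum zero on every line of $\mathcal R$. Every remaining line contains fewer than $p/2+4D\le2p/3$ points of $Z$. Lemma \ref{lem:line} now forces $g=0$, and hence also $\sum c_\ell=0$.

If $j$ of the coefficients are nonzero, then $Dp\ge\|f\|_0\ge j(p-4D)$. As $p>4D(D+1)$, this gives $j\le D$. In the same way, a nonzero $f$ with $\|f\|_0\le2p$ has $j=2$. Its support then has size $2p$ if the two lines are parallel, and $2p-2$ otherwise. Together with Proposition \ref{prop:limit}, this determines the spark.
\end{proof}

Thus $P_0$ recovers all $(p-2)$-sparse vectors. It also recovers denser vectors, provided that they are not concentrated on a line.

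\begin{corollary}
Suppose the conclusion of Theorem \ref{thm:spark} holds. If $\|u\|_0\le Dp/2$ and each line contains at most $(p-D)/2$ points of the support of $u$, then $u$ is the unique solution of $P_0$.
\end{corollary}
\begin{proof}
Suppose $f\ne0$ is a null vector with $\|u+f\|_0\le\|u\|_0$. Then $\|f\|_0\le Dp$, so $f$ is a combination of $j\le D$ lines with nonzero coefficients. Its support has at least $j(p-D+1)$ points. At most $j(p-D)/2$ of them, which is fewer than half, lie in the support of $u$. Hence $\|u+f\|_0>\|u\|_0$, a contradiction.
\end{proof}

\section{Comparison with existing guarantees}\label{sec:5}
Fix $\varepsilon$, let $p$ be a large prime, and let $k$ be a sufficiently large multiple of $\sqrt p\log p$. Table \ref{tab:1} compares the statements available for the $pk\times p^2$ matrix $\Phi_T$. In terms of the row size $m=pk$, the guaranteed sparsity rises from order $m^{1/3}(\log m)^{2/3}$ to order $(m/\log m)^{2/3}$. This exceeds the order $\sqrt m$ to which coherence arguments are limited. The coherence $1/k$ and the density $1/p$ are unchanged.

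\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Source & Choice of $T$ & Decoder & Sparsity\\ \hline
\cite{njs} & any & $P_1$ & $<(k+1)/2$\\
\cite{lv} & any & $P_1$ & $k-1$\\
Theorem \ref{thm:bp} & random & $P_1$ & $(1-\varepsilon)(p-1)$\\
Theorem \ref{thm:spark} & random & $P_0$ & $p-2$\\ \hline
Proposition \ref{prop:limit} & any & any & fails at $p-1$\\ \hline
\end{tabular}
\caption{Recovery of all sparse vectors for large prime order $p$ and $k$ of order $\sqrt p\log p$.}
\label{tab:1}
\end{table}

The optimality proved here is within the family of Euler Square matrices. Outside it, explicit expanders \cite{guv,berinde} give binary matrices with fewer rows for the same sparsity.

\noindent{\bf Remark 2:} The theorems do not hold for every $T$. Let $p$ be an odd prime, $\chi$ its quadratic character, and $T$ the set of quadratic non-residues. Put $f(a,1/a)=\chi(a)$ for $a\ne0$, and $f=0$ elsewhere. The line $x_2+tx_1=c$ meets the support at the roots of $ta^2-ca+1$. If these roots lie in $\F_p$, their product $1/t$ is a non-residue, so they are distinct and their contributions cancel. Thus $k=(p-1)/2$ and the spark is at most $p-1=2k$. For this $T$, the guarantee $k-1$ cannot be improved.

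\noindent{\bf Remark 3:} For MacNeish's square of order $n=r^2$, with $r$ a prime power, spark $2n-2$ requires $k\ge\sqrt n$. Indeed, if $k<r$, then $T\subseteq\F_n^*$ misses two of the $r+1$ cosets of $\F_r^*$, say $\omega\F_r^*$ and $\omega'\F_r^*$. Each $\pi_t$ with $t\in T$ is then a bijection on both $\F_r\times\omega\F_r$ and $\F_r\times\omega'\F_r$. The difference of their indicators is a null vector with only $2n-2r$ nonzero entries.

\section{Concluding Remarks}\label{sec:6}
For large prime powers $n$, the largest sparsity that basis pursuit can recover with an Euler Square matrix of order $n$ is $(1-o(1))n$. We have shown that a random selection of $k$ coordinates attains it whenever $k/(\sqrt n\log n)\to\infty$. For large prime orders, a constant multiple of $\sqrt n\log n$ random coordinates gives the largest possible spark exactly.

We have not determined the least $k$ for which these conclusions hold. For basis pursuit, the general lower bound on the number of measurements \cite{fr} requires only $k=\Omega(\log n)$. Two further questions are whether an explicit selection with $k=o(n)$ can be given, and whether the spark statement of Theorem \ref{thm:spark} extends to all prime powers. In that generality, Remark 3 shows that the exponent $1/2$ would be best possible.

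\begin{thebibliography}{99}
\bibitem{njs} R. R. Naidu, P. Jampana and C. S. Sastry, ``Deterministic compressed sensing matrices: Construction via Euler Squares and applications,'' arXiv:1501.06661, 2015.
\bibitem{lv} M. Lotfi and M. Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' arXiv:1808.03001, 2018.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{xia} S.-T. Xia, X.-J. Liu, Y. Jiang and H.-T. Zheng, ``Deterministic constructions of binary measurement matrices from finite geometry,'' arXiv:1301.5952, 2013.
\bibitem{mps} J. Matou\v{s}ek, A. P\v{r}\'{\i}v\v{e}tiv\'y and P. \v{S}kovro\v{n}, ``How many points can be reconstructed from $k$ projections?'' \emph{SIAM J. Discrete Math.}, vol. 22, 2008.
\bibitem{hs} I. M. Hair and A. Sahai, ``List recovery for random low-rate linear codes,'' arXiv:2605.30101, 2026.
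\bibitem{quad} ``A quadratic lower bound for lattice sets not determined by their X-rays,'' arXiv:2612.15212, 2026.
\bibitem{lp} B. Lund and A. Potukuchi, ``On the list recoverability of randomly punctured codes,'' arXiv:2005.02478, 2020.
\bibitem{kt} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' \emph{Proc. STOC}, 2000.
\bibitem{berinde} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' \emph{Proc. Allerton Conference}, 2008.
\bibitem{mac} H. F. MacNeish, ``Euler squares,'' \emph{Ann. of Math.}, vol. 23, 1922.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White, ``Testing closeness of discrete distributions,'' \emph{J. ACM}, vol. 60, 2013.
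\bibitem{st} E. Szemer\'edi and W. T. Trotter, ``Extremal problems in discrete geometry,'' \emph{Combinatorica}, vol. 3, 1983.
\bibitem{lewko} M. Lewko, ``A Szemer\'edi--Trotter theorem in arbitrary fields,'' preprint, 2026 (cited from memory).
\bibitem{guv} V. Guruswami, C. Umans and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol. 56, 2009.
\end{thebibliography}

\end{document}
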